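# STOCHASTIC AUC OPTIMIZATION WITH GENERAL LOSS AT THE TWO-SAMPLE MINIMAX RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For AUC maximization with a general convex Lipschitz loss, the best available one-pass guarantee is an excess risk of order $D/\sqrt{n_+}$, where $D$ bounds the data and $n_+$ is the size of the rare class. We replace it by $\sigma_+/\sqrt{n_+}+D/\sqrt n$, plus an exponentially small term. Here $\sigma_+^2$ is the variance of the rare class alone and $n$ is the length of the whole stream. The algorithm uses memory and per-example time linear in the dimension. It needs no smoothness and no knowledge of the distribution, and a more general bound holds for all integrable data. The method reuses each rare example many times and controls the resulting bias with a mirror map built from the smoothed risk of the frequent class. We prove a matching minimax lower bound, and show that neither pairing consecutive examples nor plain reuse with a constant stepsize attains it.

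*Key words and phrases.* Stochastic optimization, AUC maximization, class imbalance, mirror descent, minimax rate.

## 1. Introduction

The area under the ROC curve (AUC) [8] is the probability that a random positive example is ranked above a random negative one. It is a standard criterion when one class is rare, so the dependence of a guarantee on the class proportion matters as much as its dependence on the sample size. In this section, $n$ is the number of examples, $d$ their dimension, $D$ a bound on their norms, and $p\le1/2$ the probability of the positive class. Errors are excess surrogate risks on a positive–negative pair. We suppress the Lipschitz constant of the loss and the radius of the parameter domain.

Batch methods such as [10] store the entire sample. Classical generalization bounds for the AUC [3] have an effective sample size of order $np$, however many negatives are available.

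Online methods [12, 23] compare each new example with a buffer of earlier ones, and their guarantees require the buffer to grow. For the least square loss, buffers can be replaced by covariance matrices [7] or by a saddle point formulation with $\mathcal O(d)$ memory [14, 22]. AlQuabeh, de Vazelhes and Gu [4] use a running mean and one stored example. Their analysis involves the variance of the data but requires a smooth loss.

For a general convex Lipschitz loss, Yang, Shen, Ying and Yuan [21] obtained a one-pass algorithm, SAUC, from a Bernstein approximation of the loss. Their final result [21, Theorem 3.3] gives the rate $\mathcal O(1/\sqrt{\log n})$, and they asked for a fast rate. Yang, Lei, Wang, Yang and Ying [20] later paired each example with its predecessor. Their bound is $\mathcal O(D/(p\sqrt n))$ in our normalization. Standard SGD [16] on disjoint positive–negative pairs gives $\mathcal O(D/\sqrt{np})$, which is the best guarantee we know for this problem. These last two methods discard almost all negatives when $p$ is small.

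In this paper we show that the factor $1/\sqrt{np}$ need only multiply the standard deviation $\sigma_+$ of the rare class. Table 1 compares the guarantees. Since $\sigma_+\le D$, the new bound is never worse in order than the others. It improves on the best of them by a factor of up to $1/\sqrt p$, and it is minimax optimal in high dimension. The algorithm keeps $\mathcal O(d)$ memory and time per example.

**Table 1.** Guarantees for a general convex Lipschitz loss when $np\ge8\log n$.

| Method | Excess risk | Case $D=1,\ p=n^{-1/2},\ \sigma_+=n^{-1/4}$ |
|---|---|---|
| SAUC [21] (fixed $D$) | $1/(p\sqrt{\log n})$ | vacuous |
| Consecutive pairs [20] | $D/(p\sqrt n)$ | $1$ |
| SGD [16] on disjoint pairs | $D/\sqrt{np}$ | $n^{-1/4}$ |
| **Theorem 3.3** | $\sigma_+/\sqrt{np}+D/\sqrt n$ | $n^{-1/2}$ |

The closest algorithmic precedent is optimization with a proxy loss [9, 18, 19], which relies on a similarity of Hessians. That assumption fails for losses such as the hinge. Our main step is a substitute that holds for every convex Lipschitz loss (Theorem 2.2). Section 3 discusses the relation in more detail.

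## 2. AUC maximization with general loss and a smoothed mirror map

Examples in $\mathbb R^d\times\{\pm1\}$ arrive i.i.d., with class probabilities $p_+,p_-\in(0,1)$. Let $x$ and $x'$ be independent feature vectors from the positive and negative class. For a convex $G$-Lipschitz loss $\ell:\mathbb R\to\mathbb R$, we consider
$$\min_{\|w\|\le R}\Big\{L(w):=\mathbb E\,\ell\big(w^\top(x-x')\big)\Big\}.\tag{2.1}$$
The objective in [20, 21] is $p_+p_-L$. For data bounded by $D$, it suffices that $\ell$ be Lipschitz on $[-2RD,2RD]$, as in [21], because extending $\ell$ by its tangent lines leaves $L$ unchanged. We write $\ell'$ for the right derivative.

We assume only that $x$ and $x'$ are integrable. Let $\mu_+,\mu_-$ be their means, and put
$$\Delta=\|\mu_+-\mu_-\|,\quad \sigma_+^2=\mathbb E\|x-\mu_+\|^2,\quad \sigma_-^2=\mathbb E\|x'-\mu_-\|^2,\quad n_\pm=\lceil np_\pm\rceil .$$
The variances may be infinite. The letter $C$ denotes absolute constants. By replacing $(\ell,w,x,x')$ with $(\ell/G,w/R,Rx,Rx')$, **we take $G=R=1$ wherever $G$ and $R$ are not displayed.**

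**Motivation for changing the geometry.** To benefit from all negatives while storing $\mathcal O(1)$ vectors, it is natural to pair one positive with many successive negatives. The iterate then adapts to that positive.

For example, take $d=1$, $\ell(s)=|s-\frac12|$ and $x'=0$. Let $x$ equal $1$ or $1+b$ with probabilities $\frac23$ and $\frac13$, where $b>0$ is small. Repeated steps on one positive drive $w$ to $1/(2x)$. The average iterate then estimates the mean of $1/(2x)$, whereas $L$ is minimized at its median. Moreover, between the two kinks the subgradient has variance of order one, however small $b$ is. We therefore need a geometry that resists moving scores across the kinks of the loss.

### 2.1. The mirror map

Condition on one positive example $x_0$ and write $x-x'=\xi+\zeta$, with $\xi=x-x_0$ and $\zeta=x_0-x'$. Then (2.1) is a case of
$$\min_{w\in W}\big\{L(w)=\mathbb E_\xi F_\xi(w)\big\},\qquad F_\xi(w):=\mathbb E_\zeta\,\ell\big(w^\top(\xi+\zeta)\big),\tag{2.2}$$
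where $\xi,\zeta$ are independent and $W$ is a nonempty closed convex subset of the unit ball. Let $w^*$ be a minimizer. For now, assume that $\xi$ and $\zeta$ are square integrable. They need not be centered.

For $r>0$, define
$$\ell_r(s)=\frac1{2r}\int_{-r}^r\ell(s+v)\,dv,\qquad\text{so that}\qquad \ell_r'(s)=\frac{\ell(s+r)-\ell(s-r)}{2r}.$$
This function is convex and $1$-Lipschitz. Let $B_r(s,s')=\ell_r(s)-\ell_r(s')-\ell_r'(s')(s-s')$ be its Bregman divergence. Smoothing by convolution is classical (see, e.g., [6]). We use it only in the mirror map, and with a heavy-tailed random width.

**Lemma 2.1.** *Let $\omega>0$ and $r=\omega/U$, where $U$ is uniform on $(0,1]$. For all real $s,s',b$,*
$$\big(\ell_r'(s)-\ell_r'(s')\big)^2\le 2B_r(s,s')/r,\tag{2.3}$$
$$\big(\ell(s+b)-\ell(s)-\ell(s'+b)+\ell(s')\big)^2\le16\,(\omega+b^2/\omega)\,\mathbb E B_r(s,s'),\tag{2.4}$$
$$\mathbb E\Big[\ell_r\Big(\frac{s+s'}2\Big)-\ell_r(s')\Big]\le\frac{\ell(s)-\ell(s')}2+\omega.\tag{2.5}$$

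The proof is in Part A of the Appendix. Now fix $a>0$ and an integer $k\ge1$, and set
$$\omega(\zeta)=a+\frac{\|\zeta\|^2}{ak},\qquad r=\frac{\omega(\zeta)}U,\qquad S=a+\frac{\mathbb E\|\xi\|^2}a+\frac{\mathbb E\|\zeta\|^2}{ak},\tag{2.6}$$
with $U$ independent of $\zeta$. Note that $\mathbb E\omega(\zeta)\le S$ and $2\mathbb E\|\xi\|\le S$. The mirror map and its stochastic gradient are
$$h(w)=\mathbb E\big[\ell_r(w^\top\zeta)-\ell_r(0)\big]+\frac a2\|w\|^2,\qquad H(w;\zeta,r)=\ell_r'(w^\top\zeta)\,\zeta+aw .$$
Since $|\ell_r'|\le1$, the function $h$ is finite, convex and differentiable, with $\nabla h=\mathbb EH$. Its Bregman divergence is
$$V(u,w)=\mathbb EB_r(u^\top\zeta,w^\top\zeta)+\frac a2\|u-w\|^2 .$$

**Properties of the mirror map.** The divergence $V$ controls both the noise in differences of $H$ and the effect of changing the positive example.

**Theorem 2.2.** *For all $u,w\in W$ the following hold.*

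*(i) $\mathbb E\|H(u;\zeta,r)-H(w;\zeta,r)\|^2\le4ak\,V(u,w)$.*

*(ii) For every value of $\xi$,*
$$\big|(F_\xi-F_0)(u)-(F_\xi-F_0)(w)\big|^2\le Q(\xi)\,V(u,w),$$
*where $Q(\xi)=16\,\mathbb E\omega(\zeta)+18\|\xi\|^2/a$. In particular, $\mathbb EQ(\xi)\le18S$.*

*(iii) $h\big(\frac{w^*+w}2\big)-h(w)\le2S$.*

*Proof.* (i) By (2.3), the squared norm is at most
$$\frac{4\|\zeta\|^2}{r}B_r(u^\top\zeta,w^\top\zeta)+2a^2\|u-w\|^2 .$$
Use $\|\zeta\|^2/r\le ak$ and $k\ge1$, and take expectations.

(ii) Put $b=w^\top\xi$, so $|b|\le\|\xi\|$. Replacing $\ell(u^\top\zeta+u^\top\xi)$ by $\ell(u^\top\zeta+b)$ costs at most $\|\xi\|\|u-w\|$. To the remaining four terms apply (2.4) with $s=u^\top\zeta$, $s'=w^\top\zeta$ and $\omega=\omega(\zeta)\ge a$. By the Cauchy–Schwarz inequality in $\zeta$, the absolute value in (ii) is at most
$$\Big(\frac{2\|\xi\|^2}a\Big)^{1/2}\Big(\frac a2\|u-w\|^2\Big)^{1/2}+\Big(16\,\mathbb E\omega(\zeta)+\frac{16\|\xi\|^2}a\Big)^{1/2}\Big(\mathbb EB_r(u^\top\zeta,w^\top\zeta)\Big)^{1/2}.$$
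The Cauchy–Schwarz inequality in $\mathbb R^2$ gives the claim.

(iii) By (2.5), the left side is at most $\frac12(F_0(w^*)-F_0(w))+\mathbb E\omega(\zeta)+\frac a2$. We have $|F_0-L|\le\mathbb E\|\xi\|$ on $W$ and $L(w^*)\le L(w)$. The three terms are therefore at most $S/2$, $S$ and $S/2$. ∎

The width $r$ has infinite mean, so $h$ need not approximate $F_0$ to within $\mathcal O(S)$, even up to an additive constant. Part (iii) replaces such an approximation and avoids a logarithmic loss in the rate.

## 3. Algorithm and convergence analysis

Algorithm 1 solves (2.2) with $K$ independent copies of $\xi$ and $N=Kk$ independent copies of $\zeta$. Round $t$ reuses one $\xi_t$ for $k$ steps. Meanwhile, the iterate is pulled towards an anchor $w_{t-1}$ that was chosen before $\xi_t$ was drawn.

---
**Algorithm 1** Anchored stochastic AUC optimization

1. **Input:** $W$, integers $K,k\ge1$, and $\varepsilon>0$.
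2. Set $a=\varepsilon\sqrt K$, $\eta=1/(8ak)$, $\gamma=\sqrt K/4$, $\beta_t=(t/K)^2$ and $\alpha_t=\beta_t-\beta_{t-1}$. Fix any $u=w_0\in W$.
3. **For** $t=1,\dots,K$: draw $\xi_t$, and draw $J_t$ uniformly from $\{1,\dots,k\}$. Then, **for** $j=1,\dots,k$:
   - If $j=J_t$, store $w_t=u$.
   - Draw fresh $\zeta$ and $U$, and set $r=\omega(\zeta)/U$.
   - Compute
   $$g=\gamma\alpha_t\,\ell'\big(u^\top(\xi_t+\zeta)\big)(\xi_t+\zeta)+\beta_tH(u;\zeta,r)-\beta_{t-1}H(w_{t-1};\zeta,r).$$
   - Update $u\leftarrow\mathbf{Proj}_W(u-\eta g)$.
4. **Output:** $\widehat w=\sum_{t=1}^K\alpha_tw_t$.
---

The iterate $u$ is not reset between rounds, and the output is kept as a running sum. Thus a constant number of vectors is stored. A step uses one derivative and four values of $\ell$, one projection, and $\mathcal O(d)$ further arithmetic operations.

Several ingredients come from earlier work. Using the Bregman divergence of a more accessible loss is the idea of statistical preconditioning [9, 18] and of the ProxyProx method of Woodworth, Mishchenko and Bach [19]. Gradient differences at a randomly chosen anchor come from SVRG [11]. Taking many cheap steps per expensive oracle call appears in gradient sliding [13] and data echoing [2]. Theorem 2.2(ii) is a form of relative continuity [15], and moving the comparator inwards is familiar from barrier regularization [1].

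The guarantees of [19] require the difference between objective and proxy to have a Lipschitz gradient, and their statistical term depends on the gradient variance. In the example of Section 2, $L-F_0$ is not differentiable and this variance is of order one. The following result depends on neither quantity.

**Theorem 3.1.** *Let $\ell$ be convex and $1$-Lipschitz, and let $\xi,\zeta$ be independent and square integrable. For every $\varepsilon>0$, the output of Algorithm 1 satisfies*
$$\mathbb EL(\widehat w)-L(w^*)\le320\Big[\varepsilon+\frac1\varepsilon\Big(\frac{\mathbb E\|\xi\|^2}K+\frac{\mathbb E\|\zeta\|^2}N\Big)\Big].$$

We need the following lemma on the inner iterations, proved in Part B of the Appendix. Write $d_t=\mathbb EV(w_t,w_{t-1})$.

**Lemma 3.2.** *For every deterministic $v\in W$,*
$$\sum_{t=1}^K\alpha_t\,\mathbb E\Big[\gamma\big(F_{\xi_t}(w_t)-L(v)\big)+h(w_t)-h(v)\Big]+\frac12\sum_{t=1}^K\beta_{t-1}d_t\le17S .$$

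*Proof of Theorem 3.1.* We first bound the bias caused by reusing $\xi_t$. Write $L-F_\xi=(L-F_0)-(F_\xi-F_0)$. Theorem 2.2(ii) and its average over $\xi$ give
$$(L-F_\xi)(u)-(L-F_\xi)(w)\le\big(\sqrt{18S}+\sqrt{Q(\xi)}\big)\sqrt{V(u,w)} .$$
This holds for all $(\xi,u,w)$, so it may be evaluated at the dependent triple $(\xi_t,w_t,w_{t-1})$. Since $w_{t-1}$ is independent of $\xi_t$, we have $\mathbb E(L-F_{\xi_t})(w_{t-1})=0$. Hence, by the Cauchy–Schwarz inequality,
$$\mathbb E(L-F_{\xi_t})(w_t)\le\sqrt{72Sd_t}.$$
For $t\ge2$,
$$\gamma\alpha_t\sqrt{72Sd_t}\le\frac{\beta_{t-1}d_t}2+\frac{36S\gamma^2\alpha_t^2}{\beta_{t-1}},\qquad \frac{\alpha_t^2}{\beta_{t-1}}=\frac{(2t-1)^2}{K^2(t-1)^2}\le\frac9{K^2}.$$
As $\gamma^2=K/16$, we obtain
$$\gamma\alpha_t\,\mathbb E(L-F_{\xi_t})(w_t)\le\frac{\beta_{t-1}d_t}2+\frac{21S}K.\tag{3.1}$$
This also holds for $t=1$, because $\mathbb E(L-F_{\xi_1})(w_1)\le2\mathbb E\|\xi\|\le S$ and $\gamma\alpha_1\le1/K$.

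Sum (3.1) over $t$ and add Lemma 3.2. Since $\sum_t\alpha_t=1$,
$$\gamma\Big(\sum_t\alpha_t\mathbb EL(w_t)-L(v)\Big)\le38S+h(v)-\sum_t\alpha_t\mathbb Eh(w_t).\tag{3.2}$$

Let $\bar w=\mathbb E\widehat w$ and choose the deterministic point $v=(w^*+\bar w)/2$. Put $\mathcal E=\sum_t\alpha_t\mathbb EL(w_t)-L(w^*)$. By convexity,
$$L(v)-L(w^*)\le\tfrac12\big(L(\bar w)-L(w^*)\big)\le\tfrac12\mathcal E,\qquad h(\bar w)\le\sum_t\alpha_t\mathbb Eh(w_t).$$
So the left side of (3.2) is at least $\gamma\mathcal E/2$. By Theorem 2.2(iii), the right side is at most $40S$. Therefore
$$\mathbb EL(\widehat w)-L(w^*)\le\mathcal E\le320S/\sqrt K.$$
Substituting $a=\varepsilon\sqrt K$ in (2.6) completes the proof. ∎

We now return to a stream of $n$ examples. Algorithm 2 chooses $K$, $k$ and $\varepsilon$ from the data. It also clips at a scale learned from earlier observations, in the spirit of [5]. Here $\mathrm{clip}(v,\tau)$ is the projection of $v$ onto the ball of radius $\tau$ about the origin.

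---
**Algorithm 2** One pass without distributional parameters

1. Count the labels $m_+,m_-$ among the first $m=\lfloor n/2\rfloor$ examples. Let $m_{\min}$ and $m_{\max}$ be the smaller and larger count. If $m_{\min}<40$, output $0$.
2. Set $K=\lfloor m_{\min}/40\rfloor$, $k=\lfloor m_{\max}/m_{\min}\rfloor$ and $N=Kk$. If $m_+>m_-$, replace every later example $(x,y)$ by $(-x,-y)$. This exchanges the classes and preserves $L$.
3. Store the next positive $x_0$. From now on, obtain $\xi=x-x_0$ or $\zeta=x_0-x'$ by waiting for the next example of the required class, discarding the others. If the stream ends too early, output $0$.
4. Draw $K$ copies of $\xi$ and $N$ copies of $\zeta$, keeping only $A_+=(\sum\|\xi\|^2)^{1/2}$ and $A_-=(\sum\|\zeta\|^2)^{1/2}$. Set $\varepsilon=A_+/K+A_-/N$. If $\varepsilon=0$, output $0$.
5. Run Algorithm 1 on the unit ball with fresh samples $\mathrm{clip}(\xi,\varepsilon K)$ and $\mathrm{clip}(\zeta,\varepsilon N)$, and return its output.
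---

For i.i.d. feature vectors $x_1,\dots,x_j$ from class $y$, define
$$\rho_y(j)=\frac1j\,\mathbb E\Big(\sum_{i=1}^j\|x_i-\mu_y\|^2\Big)^{1/2}\ \le\ \frac{\sigma_y}{\sqrt j}.$$
This quantity is finite for integrable data. Our main result is the following final convergence rate.

**Theorem 3.3.** *Let $\ell$ be convex and $G$-Lipschitz, and let both classes be integrable. Given only $\ell$, $G$, $R$ and $n$, Algorithm 2 makes one pass over $n$ i.i.d. examples, with $\mathcal O(d)$ memory and $\mathcal O(d)$ operations per example. Its output satisfies*
$$\mathbb EL(\widehat w)-\min_{\|w\|\le R}L(w)\le CGR\Big[\rho_+(n_+)+\rho_-(n_-)+\frac\Delta{\sqrt n}+\Delta\,e^{-n\min(p_+,p_-)/16}\Big].$$
*In particular, if $n\min(p_+,p_-)\ge8\log n$, the excess risk is at most*
$$CGR\Big[\frac{\sigma_+}{\sqrt{n_+}}+\frac{\sigma_-}{\sqrt{n_-}}+\frac\Delta{\sqrt n}\Big].\tag{3.3}$$

The proof is in Part C of the Appendix. Under the assumptions of [21], $\sigma_\pm\le D$ and $\Delta\le2D$, so (3.3) gives the last row of Table 1. For the objective $p_+p_-L$ used there, the theorem gives at most $CGRD\sqrt{p_+p_-/n}$ for every $n$.

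The theorem also covers infinite variances. If class $y$ has $q$-th central moment $M^q$ for some $q\in(1,2]$, then $\rho_y(j)\le Mj^{1/q-1}$, by Jensen's inequality and $\|\cdot\|_2\le\|\cdot\|_q$.

For bounded classes, the dependence on the distance between the means can be removed.

**Corollary 3.4.** *Suppose the two supports have diameters at most $D_+$ and $D_-$, known and not both zero. After a change of variables, Algorithm 1 uses $K+1$ positives and $N+1$ negatives, where $N=Kk$, and has expected excess risk at most*
$$CGR\big(D_+/\sqrt K+D_-/\sqrt N\big),$$
*whatever the value of $\Delta$. Each projection then takes $\mathcal O(d)$ operations and one projection onto a planar convex set.*

## 4. Lower bounds and comparisons

Suppose that $\lambda:=-\ell'(0)>0$, and choose $s_1>0$ such that $\ell(s)\le\ell(0)-\lambda s/2$ on $[0,s_1]$. One can take $(\lambda,s_1)=(1,2)$ for the hinge loss and $(\frac12,2)$ for the logistic loss. Theorem 4.1 and Proposition 4.2 are proved in Part D of the Appendix.

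**Theorem 4.1.** *Fix the class probabilities, a class $y$, a number $v>0$, and integers $m\ge1$ and $d\ge16m$. Consider any randomized estimator with $\|\widehat w\|\le R$ that uses, in expectation, at most $m$ feature vectors of class $y$, selected by the labels alone. There is a distribution in which class $y$ lies in the ball of radius $v$, the other class is the single point $0$, and*
$$\mathbb EL(\widehat w)-\min_{\|w\|\le R}L(w)\ge\frac\lambda4\min\Big\{s_1,\frac{Rv}{4\sqrt m}\Big\}.$$

**Minimax optimality.** Let $p_+\le\frac12$, $np_+\ge8\log n$ and $d\ge16n$. Fix $v_+,v_->0$ such that
$$\mathcal R:=R\Big(\frac{v_+}{\sqrt{n_+}}+\frac{v_-}{\sqrt{n_-}}\Big)\le s_1 .$$
Consider all distributions with the given $p_+$, with $\sigma_\pm\le v_\pm$, and with $\Delta\le2(v_++v_-)$. Apply Theorem 4.1 with $m=n_y$ to the class contributing more to $\mathcal R$. Together with (3.3), this gives
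$$\frac\lambda{32}\,\mathcal R\ \le\ \inf_{\widehat w}\ \sup\ \big[\mathbb EL(\widehat w)-\min L\big]\ \le\ CG\,\mathcal R .$$
The infimum is over all estimators, with no limit on memory or time. If $v_+\le v_-=D$, the same bounds hold for the subclass with data bounded by $D$, since it contains the hard distributions.

A term exponential in $np_+$ is also necessary. Let $x'=0$ and $x=\pm\Delta e_1$ with an unknown fixed sign. If no positive arrives, the risk averaged over the sign is at least $\ell(0)$. Hence the worst-case excess risk is at least $\frac\lambda2\min\{s_1,R\Delta\}(1-p_+)^n$.

**Consecutive and disjoint pairs.** The output of the online algorithm in [20] depends only on negatives adjacent to a positive. Their expected number is at most $2n_+$. By Theorem 4.1, its worst-case error is at least of order $\lambda\min\{s_1,RD/\sqrt{n_+}\}$ for any stepsizes, even when $\sigma_+=0$. The same applies to SGD on disjoint pairs. No sharper analysis of these methods can therefore give Theorem 3.3.

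**Reuse without the anchor.** Call *plain reuse* the projected subgradient method that starts at $0$, has constant stepsize $\eta$, pairs each of $K$ positives with $k$ fresh negatives, and returns the average of its $Kk$ query points.

**Proposition 4.2.** *Let $d=1$ and $k=K\ge2$. For every $\eta>0$, there are a convex $1$-Lipschitz loss and a distribution with $x'=0$, $|x|\le2$ and $\sigma_+\le K^{-1/2}$ on which plain reuse has expected excess risk at least $K^{-1/2}/1600$.*

On all such problems, Theorem 3.1 with $\varepsilon=1/K$ gives $\mathcal O(1/K)$.

## 5. Conclusion

We have given a one-pass algorithm for AUC maximization with any convex Lipschitz loss, whose memory and per-example time are linear in the dimension. Apart from an exponentially small term, the size of the rare class enters its error only through the spread of that class. Under the boundedness assumption of [21], the rate is minimax optimal in the high-dimensional regime of Section 4.

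Some questions remain. For unbounded classes with $\Delta\gg\sigma_++\sigma_-$, we do not know whether the term $\Delta/\sqrt n$ can be removed at the same computational cost. Our bounds hold in expectation, and high-probability versions would be useful. Finally, the absolute constants are large, and we have not evaluated the method experimentally.

## Appendix

### A. Proof of Lemma 2.1

The derivative $\ell_r'$ is $(1/r)$-Lipschitz. A convex function with $M$-Lipschitz derivative has Bregman divergence at least $1/(2M)$ times the squared difference of derivatives [17, Theorem 2.1.5]. This gives (2.3).

Let $\Lambda$ be the expression squared on the left of (2.4). If $r\ge|b|$, monotonicity of $\ell'$ gives $|\ell'(v+b)-\ell'(v)|\le\ell'(v+r)-\ell'(v-r)$. Integrating between $s'$ and $s$ yields $|\Lambda|\le2r|\ell_r'(s)-\ell_r'(s')|$. By (2.3), $\Lambda^2\le8rB_r(s,s')$. Since $B_r\ge0$ for all $r$,
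$$\mathbb EB_r(s,s')\ge\frac{\Lambda^2}8\,\mathbb E\Big[\frac U\omega\,\mathbb I_{[U|b|\le\omega]}\Big]=\frac{\Lambda^2\,\omega}{16\max(\omega,|b|)^2}.$$
This proves (2.4).

For (2.5), put $\bar s=(s+s')/2$ and
$$T(\ell)=\mathbb E[\ell_r(\bar s)-\ell_r(s')]-\tfrac12\big(\ell(s)-\ell(s')\big).$$
The functional $T$ is linear and vanishes on affine functions. Up to an affine function,
$$\ell(v)=\int\big(|v-\theta|-|\theta|\big)\,\nu(d\theta),$$
where $\nu$ is half the distributional second derivative of $\ell$. It is a nonnegative measure of mass at most $1$. By Fubini's theorem and translation, it suffices to prove $T(|\cdot|)\le\omega$ for all $s,s'$.

So let $\ell=|\cdot|$, and define the even function $e(v)=|v|-\mathbb E[\ell_r(v)-\ell_r(0)]$. For $v>0$ we have $\ell_r'(v)=\min(1,v/r)$, and hence
$$0\le e'(v)\le\Pr(r>v)=\min(1,\omega/v).$$
It follows that
$$e(s')-e(\bar s)=\big[e(s')-e(s'/2)\big]+\big[e(s'/2)-e(\bar s)\big]\le\omega\log2+\big(|s'|/2-|\bar s|\big)_+ .$$
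On the other hand,
$$T(|\cdot|)=e(s')-e(\bar s)-\Big(\frac{|s|+|s'|}2-|\bar s|\Big).$$
The last bracket is nonnegative and at least $|s'|/2-|\bar s|$. Thus $T(|\cdot|)\le\omega\log2\le\omega$. ∎

### B. Proof of Lemma 3.2

Consider a step of round $t$, from $u$ to $u^+$. Nonexpansiveness of the projection gives
$$g^\top(u-v)\le\frac{\|u-v\|^2-\|u^+-v\|^2}{2\eta}+\frac\eta2\|g\|^2.\tag{B.1}$$
The definition of a Bregman divergence gives
$$\nabla h(u)^\top(u-v)=h(u)-h(v)+V(v,u),$$
$$\nabla h(w_{t-1})^\top(u-v)=h(u)-h(v)+V(v,w_{t-1})-V(u,w_{t-1}).$$
The fresh pair $(\zeta,U)$ is independent of $(u,w_{t-1},\xi_t)$. Using these identities, the convexity of $\ell$, and $\mathbb EF_{\xi_t}(v)=L(v)$, we obtain
$$\begin{aligned}\mathbb E\,g^\top(u-v)\ge\mathbb E\Big[&\gamma\alpha_t\big(F_{\xi_t}(u)-L(v)\big)+\alpha_t\big(h(u)-h(v)\big)\\&+\beta_tV(v,u)-\beta_{t-1}V(v,w_{t-1})+\beta_{t-1}V(u,w_{t-1})\Big].\end{aligned}\tag{B.2}$$

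Next write $g=\alpha_tg_1+\beta_{t-1}g_2$, where
$$g_1=\gamma\,\ell'\big(u^\top(\xi_t+\zeta)\big)(\xi_t+\zeta)+H(u;\zeta,r),\qquad g_2=H(u;\zeta,r)-H(w_{t-1};\zeta,r).$$
We have $\|g_1\|\le\sqrt K(\|\xi_t\|+2\|\zeta\|+a)$, so
$$\mathbb E\|g_1\|^2\le6K\big(\mathbb E\|\xi\|^2+\mathbb E\|\zeta\|^2+a^2\big)\le6KakS.$$
Theorem 2.2(i) bounds $\mathbb E\|g_2\|^2$. With $\eta=1/(8ak)$ and $\beta_{t-1}\le1$, this gives
$$\frac\eta2\mathbb E\|g\|^2\le\eta\alpha_t^2\mathbb E\|g_1\|^2+\eta\beta_{t-1}^2\mathbb E\|g_2\|^2\le\frac34KS\alpha_t^2+\frac{\beta_{t-1}}2\mathbb EV(u,w_{t-1}).\tag{B.3}$$

Insert (B.2) and (B.3) into the expectation of (B.1), sum over all steps, and divide by $k$. The index $J_t$ is independent of $\xi_t$, $w_{t-1}$ and the iterates of round $t$. Averaging over the steps of that round therefore replaces $u$ by $w_t$ in the expectations on the right of (B.2) and (B.3).

The terms $\beta_t\mathbb EV(v,w_t)-\beta_{t-1}\mathbb EV(v,w_{t-1})$ telescope to a nonnegative number, because $\beta_0=0$. The squared distances telescope across all rounds and contribute at most $4/(2\eta k)=16a\le16S$. Finally,
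$$\sum_t\alpha_t^2=\frac{4K^2-1}{3K^3}\le\frac4{3K},$$
so the first term on the right of (B.3) contributes at most $S$. ∎

### C. Final convergence rate

We use an elementary lemma, with the convention $0/0=0$.

**Lemma C.1.** *Let $X_0,X_1,\dots$ be i.i.d., nonnegative and integrable. Put $M_j=(\sum_{i=1}^jX_i^2)^{1/2}$ and $\rho(j)=\mathbb EM_j/j$. For all $i,j\ge1$,*
$$\frac{\mathbb EX_0}{\sqrt j}\le\rho(j),\qquad\rho(i)\le\Big(1+\frac ji\Big)\rho(j),\qquad\mathbb E\frac{X_0^2}{\max(X_0,M_j)}\le\sqrt2\,\rho(j).$$

*Proof.* The first bound follows from $M_j\ge j^{-1/2}\sum_{i=1}^jX_i$. By exchangeability, $\rho(j)=\mathbb E[X_1^2/M_j]$, so $\rho$ is nonincreasing. Also, $j\rho(j)$ is nondecreasing. These two facts give the second bound. For the third, $\max(X_0,M_j)\ge(X_0^2+M_j^2)^{1/2}/\sqrt2$, so the expectation is at most $\sqrt2\rho(j+1)$. ∎

*Proof of Theorem 3.3.* The cost bounds follow from the description of the algorithms. We bound the risk in three steps.

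*Step 1: fixed sample sizes.* Fix $K,k$, and suppose that all requested examples are available. Condition on $x_0,A_+,A_-$, and suppose $\varepsilon>0$. Clipping changes the risk, uniformly on the unit ball, by at most
$$\mathbb E(\|\xi\|-\varepsilon K)_++\mathbb E(\|\zeta\|-\varepsilon N)_+ .$$
For $X\ge0$ and $\tau>0$, both $(X-\tau)_+$ and $\min(X,\tau)^2/\tau$ are at most $X^2/\max(X,\tau)$. Apply Theorem 3.1 to the clipped problem, and use $\varepsilon K\ge A_+$ and $\varepsilon N\ge A_-$. The conditional excess risk for $L$ is then at most
$$320\varepsilon+322\,\mathbb E\Big[\frac{\|\xi\|^2}{\max(\|\xi\|,A_+)}+\frac{\|\zeta\|^2}{\max(\|\zeta\|,A_-)}\Big].$$
This also holds when $\varepsilon=0$, since $L(0)-L(w^*)\le\mathbb E\|\xi\|+\mathbb E\|\zeta\|$.

By Lemma C.1, applied conditionally on $x_0$, the expectation of this bound is at most $800(\mathbb EA_+/K+\mathbb EA_-/N)$. The triangle inequality, Lemma C.1 and $N\ge K$ give
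$$\frac{\mathbb EA_+}K\le\rho_+(K)+\frac{\mathbb E\|x_0-\mu_+\|}{\sqrt K}\le2\rho_+(K),$$
$$\frac{\mathbb EA_-}N\le\rho_-(N)+\frac{\Delta+\mathbb E\|x_0-\mu_+\|}{\sqrt N}\le\rho_-(N)+\frac\Delta{\sqrt N}+\rho_+(K).$$
Hence the expected excess risk is at most
$$2400\big[\rho_+(K)+\rho_-(N)+\Delta/\sqrt N\big].\tag{C.1}$$

*Step 2: random labels.* Let $\mathcal G$ be the event that $m_{\min}\ge40$ and that the stream can serve the full list of $2K+1$ positive and $2N$ negative requests. The order of this list depends only on $K$ and $k$, so $\mathcal G$ is determined by the labels. Given the labels, the features are independent with their class distributions. Thus (C.1) holds conditionally on each label sequence in $\mathcal G$, with the classes exchanged if necessary.

On $\mathcal G$ we have $K\ge m_{\min}/80$ and $N\ge m_{\max}/160\ge n/960$. By Lemma C.1, the term of class $y$ in (C.1) is at most $(1+160n_y/m_y)\rho_y(n_y)$. Since $m_y$ is binomial, $\mathbb E(m_y+1)^{-1}\le1/((m+1)p_y)$. Therefore
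$$\mathbb E\Big[\frac{n_y}{m_y}\mathbb I_{[m_y\ge1]}\Big]\le(np_y+1)\min\Big\{1,\frac4{np_y}\Big\}\le5 .$$
So $\mathcal G$ contributes at most $C[\rho_+(n_+)+\rho_-(n_-)+\Delta/\sqrt n]$.

*Step 3: the complement.* Outside $\mathcal G$ the output is $0$. By Jensen's inequality,
$$L(w^*)\ge\ell\big(w^{*\top}(\mu_+-\mu_-)\big)\ge L(0)-\Delta.$$
With $\pi=\min(p_+,p_-)$, it remains to prove $\Pr(\mathcal G^c)\le Ce^{-n\pi/16}$. We may assume $m\pi\ge80$. By Chernoff's bounds, with probability at least $1-4e^{-m\pi/8}$ both counts satisfy $mp_y/2\le m_y\le2mp_y$. In that case $m_{\min}\ge40$.

Condition on such counts, and extend the stream indefinitely. The time $T$ needed to serve all requests is a sum of independent geometric variables with success probabilities $p_+$ or $p_-$. Since $2K+1\le3m_{\min}/40$ and $2N\le2m_{\max}/40$, we have $\mathbb ET\le m/4$. A geometric variable with success probability $q$ has moment generating function
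$$\frac q{e^{-\theta}-1+q}\le\frac1{1-\theta/q}\le e^{2\theta/q},\qquad0\le\theta\le q/2.$$
Taking $\theta=\pi/2$ gives $\Pr(T>m)\le e^{\theta(2\mathbb ET-m)}\le e^{-m\pi/4}$. At least $m$ examples remain after the counting phase, and $m\ge(n-1)/2$. The claim follows. ∎

*Proof of Corollary 3.4.* Condition on a positive $x_0$ and a negative $x_0'$. Put $\delta=x_0-x_0'$ and $b=D_++D_-$. Almost surely, $\|x-x'-\delta\|\le b$. Let $s_0$ minimize $\ell$ on $[-\|\delta\|,\|\delta\|]$.

Suppose $\|w\|\le1$ and $w^\top\delta<s_0-3b$. Then $s_0$ is not the left endpoint, so $\ell$ is nonincreasing on $(-\infty,s_0]$. Choose $u$ in the unit ball with $u^\top\delta=s_0-b$. Almost surely,
$$w^\top(x-x')\le s_0-2b\le u^\top(x-x')\le s_0,$$
and so $L(u)\le L(w)$. The case $w^\top\delta>s_0+3b$ is symmetric. Imposing $|w^\top\delta-s_0|\le3b$ therefore preserves the minimum.

On this restricted set, use the variables
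$$\tilde w=\tfrac14\Big(w,\frac{w^\top\delta-s_0}b\Big),\quad\tilde\xi=4(x-x_0,0),\quad\tilde\zeta=4(x_0'-x',b),\quad\tilde\ell=\ell(s_0+\cdot).$$
They satisfy $\tilde\ell(\tilde w^\top(\tilde\xi+\tilde\zeta))=\ell(w^\top(x-x'))$. The points $\tilde w$ form a closed convex subset of the unit ball. Also, $\|\tilde\xi\|^2\le16D_+^2$ and $\|\tilde\zeta\|^2\le32b^2$. Theorem 3.1 with $\varepsilon=D_+/\sqrt K+b/\sqrt N$ gives the bound, since $N\ge K$. The new domain is invariant under rotations of $w$ fixing $\delta$, so projecting onto it reduces to a planar problem. ∎

### D. Proofs of the lower bounds

*Proof of Theorem 4.1.* We use the standard argument with unseen coordinates. We may take $d=16m$ by ignoring extra coordinates. Put
$$s=\min\{s_1,Rv/\sqrt d\},\qquad b=s\sqrt d/R\le v.$$
For $\theta\in\{\pm1\}^d$, let a feature vector of class $y$ be $yb\theta_Ie_I$, with $I$ uniform on $\{1,\dots,d\}$. Let the other class be $0$. Then
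$$L_\theta(w)=\frac1d\sum_{i=1}^d\ell(b\theta_iw_i)\ge\ell(0)-\frac{\lambda b}d\,\theta^\top w,\qquad L_\theta\Big(\frac{R\theta}{\sqrt d}\Big)=\ell(s)\le\ell(0)-\frac{\lambda s}2 .$$
Draw $\theta$ uniformly, and let $\mathcal I$ be the set of coordinates the estimator observes. Given its observations, the signs outside $\mathcal I$ remain uniform. Hence
$$\mathbb E\,\theta^\top\widehat w\le R\,\mathbb E\sqrt{|\mathcal I|}\le R\sqrt m=R\sqrt d/4.$$
It follows that $\mathbb EL_\theta(\widehat w)\ge\ell(0)-\lambda s/4$. For some $\theta$, the expected excess risk is therefore at least $\lambda s/4$. ∎

*Proof of Proposition 4.2.* Put $\kappa=K^{-1/2}$, and let $\bar u$ be the output.

*Case $\eta\le\kappa^3/2$.* Take the hinge loss and $x\equiv\kappa$, so that $L(w)=1-\kappa w$ on $[-1,1]$. All iterates are at most $\eta K^2\kappa\le\frac12$. The excess risk is at least $\kappa/2$.

*Case $\eta\ge\kappa/400$.* Put $\tau=\min(\eta,1)$. Take $x\equiv1$ and $\ell=|\cdot-\theta|$ with $\theta\in\{\tau/4,3\tau/4\}$. The iterates alternate between a nonpositive value and $\tau$, and are the same for both choices of $\theta$. For one choice, $|\bar u-\theta|\ge\tau/4\ge\kappa/1600$.

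*Case $\kappa^3/2<\eta<\kappa/400$.* Take the example of Section 2 with $b=\kappa/4$. In a round with positive $x$, an iterate above $1/(2x)$ decreases by at least $\eta$. Any other iterate increases by at most $2\eta$. Thus all iterates are at most $\frac12+2\eta$, and after $j$ steps of the round the iterate is at most
$$\max\{\tfrac12-j\eta,\ 1/(2x)\}+2\eta.$$
If $x=1+b$ and $j\ge K/4$, this is at most $\frac12-\frac\kappa{12}+2\eta$. Such rounds have probability $\frac13$, and at least half of their query points have $j\ge K/4$. Therefore
$$\mathbb E\bar u\le\frac12+\frac\kappa{200}-\frac\kappa{72}\le\frac12-\frac\kappa{120}.$$
The left derivative of $L$ at $\frac12$ is $-\frac23+\frac{1+b}3\le-\frac14$. By convexity, $\mathbb EL(\bar u)-L(\frac12)\ge\kappa/480$. ∎
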